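# The Price of Robust Implicit Regularization: Time Lower Bounds for Weight Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a diagonal linear network finds sparse solutions when it starts near the origin, but it is slow there. Chou, Rauhut and Ward showed that weight normalization produces the same bias from a large initialization. We determine what this costs in time. For depth $L\ge3$ and $s$-sparse targets under restricted isometry, we compute the learning curve on the logarithmic scale, for both the flow and small-step gradient descent. With equal learning rates and unit initialization, halving the loss takes time $\exp(\Theta(s))$, while plain gradient flow from the same point takes polynomial time. We then study the worst-case time to come within $\varepsilon$ of the $\ell_1$-minimizer in dimension $N$. With the best constant or decaying learning rate ratio, this time is $\varepsilon^{-\Theta(N^{1-2/L})}$. With an arbitrary schedule it is $\Omega(\varepsilon^{-(2-2/L)})$, at every depth $L\ge 2$. Plain gradient flow from a small initialization attains the last bound, up to a logarithm when $L=2$.

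**Keywords —** implicit regularization, weight normalization, diagonal linear network, lower bounds, learning rate schedule, compressed sensing

## 1 Introduction

An underdetermined system $Az=b$ has many solutions, and the one that a gradient method returns depends on how $z$ is parameterized. A diagonal linear network of depth $L$ writes $z=x^L$ entry-wise. Gradient flow from $x=\gamma\mathbf 1$ then approaches a non-negative solution of minimal $\ell_1$-norm as $\gamma\to0$ [6, 23]. For $L\ge3$ the error is of order $\gamma^L$ [15, 22], but leaving the origin takes time of order $\gamma^{2-L}$.

Weight normalization (WN) [17] writes $x=ru/\|u\|_2$ and trains $r$ and $u$ separately. Extending the least squares analysis of Wu et al. [24], Chou, Rauhut and Ward [8] showed that WN reaches the same limit as plain gradient flow from a much smaller initialization. The shrinking factor, which they call the magnification, is exponential in $1/\eta$. Here $\eta$ is the ratio between the learning rates of $r$ and $u$.

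This suggests that WN gives the benefit of small initialization without the delay, and the result has been read that way [13]. The loss bound in [8], restated in the survey [7], decays exponentially in time. However, its rate depends on a lower bound for the entries of the trajectory, which is not estimated. The authors also ask whether the analysis extends to gradient descent, and whether a time-dependent ratio can outperform a constant one.

### 1.1 Our contribution and related work

We prove lower bounds on the training time of WN, together with matching upper bounds.

> *Weight normalization does not remove the cost of small initialization, and from depth three on it can increase that cost enormously.*

Our first result concerns compressed sensing. For $L\ge3$ and an $s$-sparse target, reducing the loss by a fixed factor takes time $\exp((c+o(1))s/\eta)$, with $c$ explicit (Theorem 2.1). The reason is that every coordinate that is learned shrinks all coordinates that are still waiting. On the logarithmic scale, WN needs as long as the small initialization that it imitates (Theorem 2.2).

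The other results allow all parameters to be tuned to the data and to the target accuracy $\varepsilon$. For $L\ge3$, Theorems 2.3 and 2.4 give the following worst-case times.

| Method | Time to reach error $\varepsilon$ |
|---|---|
| Plain gradient flow, best initial scale | $\Theta(\varepsilon^{-(2-2/L)})$ |
| WN, best constant or non-increasing ratio | $\varepsilon^{-\Theta(N^{1-2/L})}$ |
| WN, best arbitrary schedule | $\Theta(\varepsilon^{-(2-2/L)})$ |

The closest earlier lower bounds are those of Matt and Stöger [15], which complement the upper bounds of Wind, Antun and Hansen [22]. They concern the error of the limit and not the time. Normalization is known to accelerate certain other problems [12, 20], and plain gradient descent can need time exponential in the depth [18]. Here the depth is fixed and the normalization causes the delay. We know of no earlier lower bound on the training time of the model in [8].

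Our proofs start from the invariant of [8, 24], to which we attach a change of time. Time changes of mirror flows appear in [1, 19]. The coordinate-by-coordinate path in Theorem 2.1 is familiar from inverse scale space flows [5] and from incremental learning [2, 3, 10, 16]. What we add is control of the norm $r$ along this path, and hence of the speed at which WN traverses it.

### 1.2 Formulation

Let $A\in\mathbb R^{M\times N}$, $b\in\mathbb R^M$, and let $L\ge2$ be an integer. Put
$$\mathcal L(x)=\frac1{2L}\|Ax^L-b\|_2^2,\qquad \widetilde{\mathcal L}(r,u)=\mathcal L\Big(\frac{r}{\|u\|_2}u\Big).$$
The **plain flow** is $\partial_tx=-\nabla\mathcal L(x)$, started at a positive multiple of $\mathbf 1$. The **normalized flow** is
$$\partial_tr=-\eta(t)\,\partial_r\widetilde{\mathcal L},\qquad \partial_tu=-\nabla_u\widetilde{\mathcal L},\qquad r(0)=r_0>0,\quad u(0)=N^{-1/2}\mathbf 1. \tag{1.1}$$
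As in [8], the learning rate of $u$ fixes the unit of time. The uniform initial direction gives a bias towards the unweighted $\ell_1$-norm at every depth.

A **schedule** is any locally bounded measurable function $\eta\ge0$. This includes feedback rules, since each run of such a rule produces a function of time. **WN-GD** is the explicit Euler scheme for (1.1) with step size $h$. We assign time $hj$ to its $j$-th iterate.

For constant $\eta>0$, define
$$\Gamma(r)=\frac r{\sqrt N}\exp\Big(\frac{r_0^2-r^2}{2\eta}\Big).$$
If $r(t)\to r_\infty$, the **magnification** is $\rho_\infty=\Gamma(r_0)/\Gamma(r_\infty)$. Theorem 2.2 of [8] bounds it from below in the range
$$\eta\le r_0^2\le\|A^\dagger b\|_2^{2/L}. \tag{1.2}$$

### 1.3 Notation and outline

Products, powers, quotients and inequalities of vectors are entry-wise, and $\|\cdot\|=\|\cdot\|_2$. We write
$$k=L-2,\qquad z=x^L,\qquad e=b-Az,\qquad g=A^\top e,\qquad \nu=\langle e,Az\rangle .$$
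For both flows $r=\|x\|$, so $r^2=\sum_iz_i^{2/L}$. Let $S_+=\{z\ge0:Az=b\}$. We call $(A,b)$ **regular** if $b\neq0$, the kernel of $A$ contains a vector $v>0$, and $\|z\|_1$ has a unique minimizer $z^*$ on $S_+$. The kernel condition is the one assumed in [8].

Section 2 contains the theorems, Section 3 their proofs, and Section 4 a discussion. Proofs of the auxiliary lemmas are in the Appendix.

## 2 Main Results

We begin with a sequence of sparse recovery problems indexed by $s\to\infty$. Let $\delta$ be the smallest number such that $|\|Av\|^2-\|v\|^2|\le\delta\|v\|^2$ for all $2s$-sparse $v$. We assume the following.

- **(A1)** $s/N\to0$ and $\delta\to0$.
- **(A2)** $b=Az^*$, where $z^*$ has exactly $s$ non-zero entries. They lie in a fixed interval $[\zeta_{\min},\zeta_{\max}]\subset(0,\infty)$, and their empirical distribution converges weakly to a measure $\pi$ without atoms.
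- **(A3)** The ratio is constant in time, $0<\eta\le r_0^2$, $\eta\log N=o(s)$, and $r_0^2/s\to\sigma\in[0,\infty)$.

For fixed $\vartheta\in(0,1)$, let $T_\vartheta$ be the first time at which $\|e\|^2\le\vartheta\|b\|^2$. Choose $\zeta_\vartheta$ with $\int_{\zeta<\zeta_\vartheta}\zeta^2d\pi=\vartheta\int\zeta^2d\pi$, and set
$$R_\vartheta=\int_{\zeta\ge\zeta_\vartheta}\zeta^{2/L}d\pi,\qquad R_*=\int\zeta^{2/L}d\pi .$$
Then $R_\vartheta>0$ does not depend on the choice of $\zeta_\vartheta$, and $R_\vartheta\to R_*$ as $\vartheta\to0$.

**Theorem 2.1 (Learning curve).** *Let $L\ge3$ and assume (A1)–(A3). Then the normalized flow satisfies*
$$\log T_\vartheta=\frac{(L-2)\,s}{2\eta}\Big((R_\vartheta-\sigma)_++o(1)\Big). \tag{2.1}$$
*The same formula holds for WN-GD with any step size $h\le(N+1/\eta)^{-C}$, where $C$ depends only on $L$.*

*Proof.* See Section 3.2.

**Theorem 2.2 (Price of the magnification).** *In the setting of Theorem 2.1, suppose that $\sigma<R_*$ and that $\ker A$ contains a positive vector. Then the following holds for large $s$.*

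1. *The normalized flow converges to the same interpolating limit as the plain flow started at $x(0)/\rho_\infty$, and*
$$T_\vartheta=\rho_\infty^{(L-2)(c_\vartheta+o(1))},\qquad c_\vartheta=\frac{(R_\vartheta-\sigma)_+}{R_*-\sigma}.$$
*In particular, $c_\vartheta\to1$ as $\vartheta\to0$.*
2. *For every $\rho\ge1$, the plain flow started at $x(0)/\rho$ reaches the level $\vartheta$ in time $O\big(\vartheta^{-1}(\rho\sqrt N/r_0)^{L-2}\big)$.*

*Proof.* See Section 3.2.

One can shorten the time in (2.1) by increasing $\eta$, which gives up magnification, or by choosing $r_0$ close to the norm of the limit. On the next example no such tuning helps. For $n\ge1$ and $0<\beta\le1/10$, let
$$A_{n,\beta}=\begin{pmatrix}1&2\cdot\mathbf 1^\top&-(2+\frac1n)\mathbf 1^\top\\[2pt] 0&\beta\sqrt n\,I_n&-\beta\sqrt n\,I_n\end{pmatrix},\qquad b=(1,0,\dots,0)^\top. \tag{2.2}$$
Here $N=2n+1$ and $A_{n,\beta}\mathbf 1=0$. In every solution the last two blocks agree, and the first entry is one plus their mean. The instance is therefore regular, with $z^*=(1,0,\dots,0)^\top$.

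**Theorem 2.3 (Constant and decaying ratios).** *Let $L\ge3$.*

1. *Take (2.2) with $\beta=1/10$ and $n\ge n_0(L)$, and let $0<\varepsilon\le n^{-L}$. For every $r_0>0$ and every positive non-increasing schedule,*
$$\|z(T)-z^*\|_1\le\varepsilon\quad\Longrightarrow\quad T\ge\varepsilon^{-n^{1-2/L}/144}.$$
2. *For every regular $(A,b)$ and all sufficiently small $\varepsilon$, there are $r_0$ and a constant ratio such that $\|z(t)-z^*\|_1\le\varepsilon$ for all $t\ge\varepsilon^{-CN^{1-2/L}}$. Here $C$ depends only on $L$.*

*Proof.* See Sections 3.3 and 3.5.

**Theorem 2.4 (Arbitrary schedules).** *Let $L\ge2$.*

1. *There are $\beta,c,\varepsilon_0>0$, depending only on $L$, such that the $2\times3$ instance (2.2) with $n=1$ has the following property. For every $r_0>0$, every schedule and every $\varepsilon\le\varepsilon_0$,*
$$\|z(T)-z^*\|_1\le\varepsilon\quad\Longrightarrow\quad T\ge c\,\varepsilon^{-(2-2/L)}.$$
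*The same bound holds for the plain flow.*
2. *Let $(A,b)$ be regular. For all sufficiently small $\varepsilon$, the plain flow from a suitable $\gamma\mathbf 1$ satisfies $\|z(t)-z^*\|_1\le\varepsilon$ for all*
$$t\ge\begin{cases}C\varepsilon^{-1}\log(1/\varepsilon)&\text{if }L=2,\\ C\varepsilon^{-(2-2/L)}&\text{if }L\ge3,\end{cases}$$
*where $C=C(A,b,L)$. For $L\ge3$, so does the normalized flow with $\eta=r^2$.*

*Proof.* See Sections 3.4 and 3.5.

We add some comments on these statements.

- **Gaussian measurements.** Let $A$ have independent $\mathcal N(0,1/M)$ entries, with $s\log(N/s)=o(M)$ and $M\le N/3$. Then $\delta\to0$ in probability [9, Chapter 9], and the kernel condition holds with probability tending to one [21]. Take $L=3$, $r_0=\eta=1$, $\log N=o(s)$, and $\pi$ uniform on $[1,2]$. Since $R_*>1.3$, WN needs time at least $\exp(0.65s)$ for small $\vartheta$. The plain flow from the same point needs $O(\sqrt N/\vartheta)$.

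- **The whole range (1.2) is slow.** Under (A2) we have $\|A^\dagger b\|\le\|z^*\|=O(\sqrt s)$, so (1.2) forces $\eta\le r_0^2=O(s^{1/L})$. If $\log N=o(s^{1-1/L})$, every such choice satisfies (A3) with $\sigma=0$. For $L\ge3$ this gives $T_{1/2}\ge\exp(\Omega(s^{1-1/L}))$. The rate constant in [8, Theorem 2.2] is then at most $\exp(-\Omega(s/\eta))$.

- **Which schedule is best.** The schedule $\eta=r^2$ gives no magnification [8, Theorem 2.4]. For $L\ge3$ it nevertheless attains the best worst-case exponent, when combined with a small $r_0$. In high dimension, no constant or decaying ratio comes close.

## 3 Proofs

The argument has four parts.

1. We introduce a clock $\tau$ in which the dynamics has a simple dual form (Lemmas 3.1 and 3.2).
2. Under restricted isometry we find the loss and the norm $r$ as functions of $\tau$ (Lemma 3.4). Returning to the original time gives Theorems 2.1 and 2.2.
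3. In the example (2.2), the flow first fits $b$ with the wrong columns (Lemma 3.6). Both lower bounds measure the time needed to undo this.
4. The upper bounds follow from an error estimate that holds along the whole trajectory (Lemma 3.7).

### 3.1 Basic properties

**Lemma 3.1 (Equations of motion).** *For every schedule, the normalized flow exists for all $t\ge0$, with $\|u\|=1$ and $r,u>0$. The residual norm $\|e\|$ is non-increasing, and*
$$\partial_tr^2=2\eta\nu,\qquad \partial_t\log u=r^2x^kg-\nu\mathbf 1. \tag{3.1}$$

*Proof.* See the Appendix.

The next lemma is the invariant of [8, Lemma 3.8], written for general schedules and with its multiplier made explicit.

**Lemma 3.2 (Dual clock).** *Let $L\ge3$. For the normalized flow, put*
$$\Lambda=\int_0^t\nu\,dt,\qquad \gamma=\frac{r\exp(-\Lambda)}{\sqrt N},\qquad \tau=k\int_0^tr^2\gamma^k\,dt .$$
*For the plain flow from $\gamma\mathbf 1$, put $\tau=k\gamma^kt$. In both cases,*
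$$y:=(\gamma/x)^k=\mathbf 1-A^\top\lambda,\qquad\text{where }\ \lambda=\int_0^\tau e\,d\tau . \tag{3.2}$$

*Proof.* We have $y(0)=\mathbf 1$. By (3.1), $\partial_ty=-kr^2y\,x^kg=-kr^2\gamma^kg$. The same computation without the factor $r^2$ applies to the plain flow. ∎

We record some consequences. First, $\langle y,z\rangle=r^2\gamma^k$. Second, $\|e\|^2=\langle e,b\rangle-\nu$, so for $z^*\in S_+$,
$$\int_0^\tau\|e\|^2d\tau=\langle A^\top\lambda,z^*\rangle-\int_0^\tau\nu\,d\tau,\qquad \langle A^\top\lambda,z^*\rangle\le\|z^*\|_1. \tag{3.3}$$
Third, if $\eta$ is constant, then $\Lambda=(r^2-r_0^2)/(2\eta)$ and $\gamma=\Gamma(r)$. Hence
$$\partial_t\tau=w(r):=kr^2\Gamma(r)^k,\qquad \int_0^\tau\nu\,d\tau=W(r):=\int_{r_0}^r\frac{w(\varrho)\varrho}{\eta}\,d\varrho .$$
The last integrand equals $-N^{-k/2}\varrho^L\,\partial_\varrho\exp(k(r_0^2-\varrho^2)/(2\eta))$. Therefore
$$|W(r)|\le N^{-k/2}\max(r,r_0)^L\max\Big\{1,\exp\frac{k(r_0^2-r^2)}{2\eta}\Big\}. \tag{3.4}$$

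### 3.2 The learning curve

The iterates are not sparse, so we extend restricted isometry to all vectors. Let $\|v\|_\sharp=\|v\|+\|v\|_1/\sqrt s$.

**Lemma 3.3 (Restricted isometry for dense vectors).** *For all $v,v'\in\mathbb R^N$,*
$$|\langle Av,Av'\rangle-\langle v,v'\rangle|\le\delta\|v\|_\sharp\|v'\|_\sharp .$$

*Proof.* See the Appendix.

Define the continuous monotone functions
$$\ell(\tau)=\int_{\tau\zeta<1}\zeta^2d\pi,\qquad R(\tau)=\int_{\tau\zeta\ge1}\zeta^{2/L}d\pi .$$
We state the main lemma for approximate solutions of (3.2), so that it also covers WN-GD.

**Lemma 3.4 (The path in the dual clock).** *Let $L\ge3$, assume (A1)–(A3), and fix $\bar\tau>1$. For each $s$, let $x(\tau)>0$ be piecewise continuous on an interval $[0,\hat\tau]\subset[0,\bar\tau]$, with $x(0)=r_0N^{-1/2}\mathbf 1$. Put $r=\|x\|$, $\gamma=\Gamma(r)$, $y=(\gamma/x)^k$ and $\lambda=\int_0^\tau e$. Suppose that, uniformly in $\tau$,*

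- *(a) $\|e\|$ is non-increasing,*
- *(b) $\|y-\mathbf 1+A^\top\lambda\|_\infty=o(1)$,*
- *(c) $\int_0^\tau\nu=W(r)+o(1)$.*

*Then $r_0^2-\eta/2\le r^2\le O(s)$ for large $s$, uniformly in $\hat\tau$. If $\hat\tau=\bar\tau$, then uniformly on $[0,\bar\tau-1]$,*
$$\|e\|^2=s\,\ell(\tau)+o(s),\qquad r^2=s\max\{\sigma,R(\tau)\}+o(s).$$

*Proof.* Write $p=A^\top\lambda$. All estimates are uniform in $\tau$.

*Step 1: a priori bounds.* Since $L\ge3$,
$$\|v\|_\infty=O\big((s/N)^{L/2}\big)\quad\Longrightarrow\quad\|v\|_\sharp=O\big(\sqrt s\,(s/N)^{k/2}\big)=o(\sqrt s). \tag{3.5}$$
Apply this to $z(0)$. Lemma 3.3 then gives $\|e(0)\|^2=\|b\|^2+o(s)=s\ell(0)+o(s)$. By (a), the norms $\|e\|$, $\|Az\|$ and $\|\lambda\|$ are all $O(\sqrt s)$.

Let $J=\{i:|p_i|>1/4\}$, and let $v$ equal $\operatorname{sign}(p)$ on $J$ and zero elsewhere. By Lemma 3.3,
$$|J|/4\le\langle\lambda,Av\rangle\le O(\sqrt s)\Big(2\sqrt{|J|}+\sqrt\delta\,|J|/\sqrt s\Big).$$
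Thus $|J|=O(s)=o(N)$. For $i\notin J$, condition (b) gives $(4/5-o(1))\gamma\le x_i\le2\gamma$. Consequently
$$\exp\frac{r_0^2-r^2}{\eta}=\frac{N\gamma^2}{r^2}\le\frac{25}{16}+o(1)<\exp\frac12 ,$$
which proves $r^2\ge r_0^2-\eta/2$.

Since $\eta\le r_0^2$, the function $\Gamma$ decreases on $[r_0,\infty)$. Together with the last display, this gives $N\gamma^2\le2r_0^2=O(s)$. By (3.5), $\|z_{J^c}\|_\sharp=o(\sqrt s)$. Also $\|z_J\|_\sharp=O(\|z_J\|)$, so Lemma 3.3 yields $\|z_J\|\le2\|Az_J\|=O(\sqrt s)$. With Hölder's inequality we conclude that
$$\|z\|_\sharp=O(\sqrt s),\qquad r^2\le4N\gamma^2+|J|^{1-1/L}\|z_J\|^{2/L}=O(s).$$
This proves the first claim. From now on $\hat\tau=\bar\tau$.

*Step 2: most coordinates decouple.* We have $\partial_\tau p=z^*-z+\xi$, where $\xi=(A^\top A-I)(z^*-z)$. Testing against sign vectors in Lemma 3.3 shows that $\|\xi_K\|_1=O(\delta s)$ whenever $|K|\le s$. Hence the set
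$$B=\Big\{i:\int_0^{\bar\tau}|\xi_i|\,d\tau>\sqrt\delta\Big\}$$
has $O(\sqrt\delta\,s)=o(s)$ elements. We claim that
$$p_i(\tau)=\min\{\tau z_i^*,1\}+o(1)\qquad\text{uniformly in }i\notin B. \tag{3.6}$$
The upper bound follows from $z_i>0$, $y_i>0$ and (b).

For the lower bound, recall that $z_i=\gamma^Ly_i^{-L/k}$ and $\gamma=o(1)$. If $\kappa\to0$ slowly enough, then $p_i\le1-\kappa$ implies $z_i\le\kappa$. We may suppose that $p_i(\tau)<1-\kappa$. Let $\tau_0$ be the last earlier time with $p_i=1-\kappa$, or zero if there is none. Then
$$p_i(\tau)\ge p_i(\tau_0)+(\tau-\tau_0)z_i^*-\kappa\bar\tau-\sqrt\delta,$$
which proves (3.6) in both cases.

*Step 3: the loss.* By (c), (3.4) and Step 1, $\int_0^\tau\nu=O(s(s/N)^{k/2})+o(1)=o(s)$. Moreover, $|\langle p,z_B^*\rangle|\le\|\lambda\|\|Az_B^*\|=o(s)$. The identity in (3.3) uses only the definition of $\lambda$, so (3.6) gives
$$\int_0^\tau\|e\|^2=s\int\min\{\tau\zeta,1\}\,\zeta\,d\pi+o(s)=s\int_0^\tau\ell+o(s).$$
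By (a), $\|e(\tau)\|^2$ lies between its averages over short intervals to the right and to the left of $\tau$. Near zero we use $\|e(0)\|^2$ as the upper bound instead. Since $\ell$ is continuous, $\|e\|^2=s\ell(\tau)+o(s)$ on $[0,\bar\tau-1]$.

*Step 4: the norm.* Choose a new sequence $\kappa\to0$ that bounds the errors in (b) and (3.6). Take it so slow that also $\kappa^{-L}(s/N)^{k/2}\to0$ and $\kappa^{-2}\exp(-\sqrt{s/\eta})\to0$. Put
$$K=B\cup\{i:\tau z_i^*>1-3\kappa\}.$$
Outside $K$ we have $y_i\ge\kappa$ and hence $x_i\le\gamma/\kappa$. As in (3.5), $\|z_{K^c}\|=o(\sqrt s)$. Since $\pi$ has no atoms, it follows that $\|(z-z^*)_{K^c}\|^2=s\ell(\tau)+o(s)$.

On the other hand, Lemma 3.3 and Step 3 give $\|z-z^*\|^2=s\ell(\tau)+o(s)$. Therefore $\|(z-z^*)_K\|^2=o(s)$. As $|K|=O(s)$, Hölder's inequality gives $\sum_{i\in K}|z_i-z_i^*|^{2/L}=o(s)$. The function $\zeta\mapsto\zeta^{2/L}$ is subadditive, so
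$$sR(\tau)-o(s)\le r^2\le sR(\tau)+o(s)+N\gamma^2/\kappa^2 .$$
Together with Step 1, this proves the lower bound on $r^2$. For the upper bound there are two cases. Either $r^2\le r_0^2+\sqrt{\eta s}=\sigma s+o(s)$, or $N\gamma^2\le r^2\exp(-\sqrt{s/\eta})$ and the last term above is $o(s)$. ∎

**Lemma 3.5 (Discretization).** *In the setting of Theorem 2.1, let $x_j$ be the iterates of WN-GD, and put $\tau_0=0$ and $\tau_{j+1}=\tau_j+hw(r_j)$. Fix $\bar\tau>1$. For large $s$, the sequence $\tau_j$ exceeds $\bar\tau$. The path equal to $x_j$ on $[\tau_j,\tau_{j+1})$ is positive and satisfies (a)–(c) on $[0,\bar\tau]$.*

*Proof.* See the Appendix.

*Proof of Theorem 2.1.* Take $\bar\tau=2+1/\zeta_{\min}$, so that $\ell(\bar\tau-1)=0$. The flow satisfies (a)–(c) without error terms. By the first part of Lemma 3.4, $w(r)$ stays bounded away from zero while $\tau\le\bar\tau$, so the clock reaches $\bar\tau$. For WN-GD we use Lemma 3.5. In both cases the elapsed time is
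$$t(\tau)=\int_0^\tau \frac{d\tau'}{w(r(\tau'))}.$$

Let $D=N+1/\eta$. By (A3), $\log D=o(s/\eta)$. Since $\eta/2\le r^2\le O(s)$, Lemma 3.4 gives
$$\log\frac1{w(r)}=\frac{k(r^2-r_0^2)}{2\eta}+O(\log D)=\frac{ks}{2\eta}\big((R(\tau)-\sigma)_++o(1)\big).$$
As $R$ is continuous and non-decreasing, $\log t(\tau)$ has the same asymptotics for each fixed $\tau\in(0,\bar\tau-1]$.

If $\ell(\tau_-)>\vartheta\ell(0)>\ell(\tau_+)$, then $t(\tau_-)\le T_\vartheta\le t(\tau_+)$ for large $s$. We now let $\tau_\pm$ approach the set $\{\ell=\vartheta\ell(0)\}$, on which $R=R_\vartheta$. ∎

*Proof of Theorem 2.2.* We first prove convergence for fixed large $s$. Let $v>0$ lie in $\ker A$. By (3.2), $\langle v,y\rangle$ is constant, so $y$ is bounded. Since $\lambda$ lies in the range of $A$, it is bounded too. Hence
$$\|z\|_1=r^2\Gamma(r)^k+\langle\lambda,Az\rangle$$
is bounded.

By Łojasiewicz's theorem [14], a gradient trajectory of an analytic function that stays in a compact subset of the domain converges to a critical point. We apply this in the variables $(r/\sqrt\eta,u)$. The loss falls below $\mathcal L(0)$ by Theorem 2.1, so $r_\infty>0$. Since $y$ is bounded, $x_\infty>0$. Criticality now gives $g=0$, and thus $e=0$.

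The plain flow from $\Gamma(r_\infty)\mathbf 1$ converges to a positive interpolant by the same argument. For this flow, boundedness follows from $N^{-k/2}r^L\le\|z\|_1=\gamma^kr^2+O(1)$. Both limits solve
$$Az=b,\qquad \Gamma(r_\infty)^kz^{-k/L}\in\mathbf 1+\operatorname{ran}A^\top.$$
Two solutions $z,z'$ satisfy $\langle z-z',z^{-k/L}-z'^{-k/L}\rangle=0$, so they coincide. This is the uniqueness argument of [8].

Next we show that $r_\infty^2=R_*s+o(s)$. Let $d=z_\infty-z^*$ and $c=(R_*-\sigma)/2$. Since $Ad=0$, Lemma 3.3 gives $\|d\|\le\sqrt\delta\,\|d\|_\sharp$.

Suppose that $r_\infty^2<r_0^2+cs$ for infinitely many $s$. Separating the entries below and above one gives $\|z_\infty\|_1\le r_\infty^2+r_\infty\|z_\infty\|$. Then $\|d\|_\sharp=O(\sqrt s+\|d\|)$, and so $\|d\|=o(\sqrt s)$. Summing $z_i^{2/L}$ over the support of $z^*$ gives $r_\infty^2\ge R_*s-o(s)$, a contradiction.

Thus $r_\infty^2\ge r_0^2+cs$. Since $s/\eta\gg\log N$, the quantity $\Delta=r_\infty^2\Gamma(r_\infty)^k$ is at most $N^{-L}$ for large $s$. By (3.2), $\langle\mathbf 1,d\rangle=\langle y,d\rangle\le\Delta$. As $d\ge0$ off the support of $z^*$, this gives $\|d\|_1\le2\sqrt s\|d\|+\Delta$, and hence $\|d\|\le\Delta$. Therefore
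$$\Big|r_\infty^2-\sum_i(z_i^*)^{2/L}\Big|\le N\Delta^{2/L}\le1.$$
It follows that $\log\rho_\infty=\frac s{2\eta}(R_*-\sigma+o(1))$. With (2.1), this proves part 1.

For part 2, the plain flow has $\gamma=r_0/(\rho\sqrt N)=o(1)$ and $\partial_tr^2=2\nu$. By (3.3),
$$k\gamma^kt\,\|e\|^2\le\|z^*\|_1+k\gamma^kr_0^2/2=O(s).$$
Since $\|b\|^2$ is of order $s$, the claim follows. ∎

### 3.3 Constant and decaying ratios

Consider the instance (2.2). By symmetry, $z$ is constant on each of the three blocks. We denote the three values by $z_1,z_2,z_3$, and use the same convention for $x,u,y,g$. Put
$$Q=n(z_2-z_3),\qquad P=z_1-z_3+2Q,\qquad E=1-P .$$
Then $\|e\|^2=E^2+\beta^2Q^2\le1$, and
$$\nu=EP-\beta^2Q^2,\qquad g_1=E,\qquad g_2=2E-\beta^2Q,\qquad g_3=-(2+\tfrac1n)E+\beta^2Q. \tag{3.7}$$
Initially $E=1$ and $Q=0$.

**Lemma 3.6 (The wrong columns come first).** *Let $L\ge3$, take any schedule, and let $t_1=\inf\{t:E=\beta\}$. For $t\le t_1$ we have $z_2\ge z_1\ge z_3$ and $0\le Q\le1/2$. For $t\ge t_1$ we have $|E|\le2\beta$.*

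*Proof.* Up to $t_1$ we have $\beta^2|Q|\le\beta\le E$, so $g_2\ge g_1\ge g_3$. By (3.2), $y_2\le y_1\le y_3$, which gives the ordering. It follows that $0\le2Q\le P\le1$. Thus $\|e(t_1)\|\le2\beta$, and $\|e\|$ is non-increasing. ∎

The first fit is spread over $n$ coordinates, so its norm $r$ is much larger than the final norm. A ratio small enough to give accuracy at $r\approx1$ nearly stops the clock at this larger norm.

*Proof of Theorem 2.3, part 1.* Throughout, $n$ is sufficiently large in terms of $L$.

*Step 1: a long stretch of large norm.* We have $z_2/z_1=(y_1/y_2)^{L/k}$ with $L/k\le3$, and $z_2(T)<z_1(T)/8$. Hence there is a first time $t_2\in(t_1,T)$ at which $y_2=2y_1$. By (3.2) and (3.7),
$$y_2-2y_1=-1+\beta^2\int_0^\tau Q\,d\tau .$$
Before $t_1$ we have $\beta^2Q\le\beta E/2$, and $\int E\,d\tau=1-y_1<1$. After $t_1$ we have $\beta^2Q\le\beta$. Therefore
$$\tau(t_2)-\tau(t_1)\ge(1-\beta/2)/\beta\ge1. \tag{3.8}$$
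On $[t_1,t_2]$ we have $z_1\le8z_2$, so $4/5\le P\le10nz_2$. Hence
$$r^2\ge nz_2^{2/L}\ge n^{1-2/L}/6\qquad\text{on }[t_1,t_2]. \tag{3.9}$$

*Step 2: accuracy forces $\Lambda$ to be large.* By subadditivity and Hölder's inequality, $r(T)^2\le1+\alpha$, where
$$\alpha=N^{1-2/L}\varepsilon^{2/L}\le3n^{-2/L}\varepsilon^{1/L}\le1.$$
Let $t_3\in(t_2,T]$ be the first time after $t_2$ at which $r^2=1+\alpha$. By (3.1), $\nu(t_3)\le0$.

At time $t_3$, put $\mu=1-u_1^2=n(u_2^2+u_3^2)$. Then $z_1\le r^L(1-\mu)$ and $|Q|\le r^L\mu/\sqrt n$. The inequality $\nu\le0$ gives $E\le\beta^2Q^2/P\le|Q|$. Thus
$$1=P+E\le z_1+3|Q|\le r^L(1-\mu/2),$$
and so $\mu\le2(1-r^{-L})\le L\alpha$.

Since $A\mathbf 1=0$, the $N$ entries of $y$ sum to $N$. In particular $y_2\le3$, so $\mu\ge nu_2^2\ge\exp(-2\Lambda)/27$. It follows that $\exp(-2\Lambda(t_3))\le27L\alpha\le\varepsilon^{1/L}$, that is,
$$\Lambda_3:=\Lambda(t_3)\ge\frac1{2L}\log\frac1\varepsilon .$$

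*Step 3: monotonicity carries this backwards in time.* Let $f=1/(2\eta)$, which is non-decreasing. After a change on a null set, it is right-continuous. Put $F=r^2-(1+\alpha)$. Then $F(t_3)=0$, $F\ge0$ on $[t_1,t_3]$, and $F\ge-(1+\alpha)$ everywhere. Since $\partial_t\Lambda=f\,\partial_tF$, integration by parts gives
$$\Lambda(t)=\Lambda_3+f(t)F(t)+\int_{(t,t_3]}F\,df .$$
At $t=0$ this yields $0\ge\Lambda_3-(1+\alpha)f(t_1)$. For $t\in[t_1,t_3]$ it then yields
$$\Lambda(t)\ge\Lambda_3+f(t_1)F(t)\ge\frac{\Lambda_3r(t)^2}{1+\alpha}\ge\frac{r(t)^2}{4L}\log\frac1\varepsilon .$$
Using (3.9) and $k/L\ge1/3$, we obtain on $[t_1,t_2]$
$$\partial_t\tau\le kr^L\exp(-k\Lambda)\le kr^L\varepsilon^{r^2/12}\le\varepsilon^{r^2/24}\le\varepsilon^{n^{1-2/L}/144}.$$
Together with (3.8), this proves the claim. ∎

### 3.4 Arbitrary schedules

A schedule controls the speed of $r$, but by (3.1) it cannot change the direction in which $r$ moves. We use only this fact.

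*Proof of Theorem 2.4, part 1, for $L\ge3$.* Let $n=1$. Put $q_i=u_i/u_1$ for $i=2,3$, and
$$\omega=q_2^2+q_3^2,\qquad\phi=1+2q_2^L-3q_3^L,\qquad\psi=q_2^L-q_3^L .$$
Then $P=z_1\phi$, $Q=z_1\psi$ and $z_1=r^L(1+\omega)^{-L/2}$.

We work at times $t\ge t_1$ with $\omega\le\omega_0$, where $\omega_0<1$ is a small constant depending on $L$. All implied constants depend only on $L$. By Lemma 3.6, $|P-1|\le2\beta$, so $r$ and $z_1$ are of order one.

By (3.7), $\nu=z_1\big(\phi-z_1(\phi^2+\beta^2\psi^2)\big)$. Hence $\nu\ge0$ if and only if $\log r^2\le V$, where
$$V(q_2,q_3)=\log(1+\omega)+\frac2L\log\frac{\phi}{\phi^2+\beta^2\psi^2}.$$
Since $L\ge3$,
$$V=\omega+O(\omega^{3/2}),\qquad q_i\partial_{q_i}V=2q_i^2+O(\omega^{3/2}),\qquad\log r^2=\omega+O(\omega^{3/2}+\beta). \tag{3.10}$$
By (3.1) and (3.7),
$$\partial_t\log q_i=r^2x_1^k(q_i^kg_i-E)=r^2x_1^k\Big(-E\big(1+O(\omega^{1/2})\big)+O(\omega^{L-1})\Big).$$
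Therefore
$$\partial_tV=r^2x_1^k\Big(-2E\omega\big(1+O(\omega^{1/2})\big)+O(\omega^L)\Big).$$
If $\nu\le0$, then $E\le\beta^2Q^2/P=O(\omega^L)$. For small $\omega_0$ we conclude that $\partial_tV\ge-CV^L$ whenever $\nu\le0$.

Now consider the absolutely continuous function $\Psi=\min\{\log r^2,V\}$. On the set where $\Psi=\log r^2$ we have $\nu\ge0$, so $\partial_t\Psi\ge0$ almost everywhere on that set. On its complement, $\Psi=V$ and $\nu<0$. Thus, for every schedule,
$$\partial_t\Psi\ge-C\,\Psi_+^L\qquad\text{almost everywhere}. \tag{3.11}$$

By Lemma 3.6, $T>t_1$ and $\omega(t_1)\ge1$, while $\omega(T)=O(\varepsilon^{2/L})<\omega_0$. Let $t_2$ be the last time before $T$ at which $\omega=\omega_0$. Choose $\beta$ as a sufficiently small multiple of $\omega_0$. Then $\Psi(t_2)\ge\omega_0/2$ by (3.10). Integrating (3.11) over $[t_2,T]$ gives
$$\big((2/\omega_0)^{L-1}+C'T\big)^{-1/(L-1)}\le\Psi(T)\le2\omega(T)=O(\varepsilon^{2/L}).$$
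For small $\varepsilon$ this is the claimed bound. ∎

*Proof of Theorem 2.4, part 1, for $L=2$.* Take $\beta=1/10$. Let $a=(1,2,-3)$ and $a'=(0,1,-1)$, so that $P=\langle a,z\rangle$, $Q=\langle a',z\rangle$ and $g=Ea-\beta^2Qa'$. Define the bilinear form
$$\mathcal K(v,v')=\sum_{i<j}z_iz_j(v_i-v_j)(v'_i-v'_j).$$
Since $r^2=\sum_iz_i$ and $\nu=\langle g,z\rangle$, equation (3.1) gives
$$\partial_t\langle v,z\rangle=2\mathcal K(v,g)+2\eta\nu\langle v,z\rangle/r^2.$$
Hence
$$\begin{aligned}\tfrac12\partial_tE&=-\big(\mathcal K(a,a)+\eta P^2/r^2\big)E+\beta^2\mathcal K(a,a')Q+\eta\beta^2PQ^2/r^2,\\ \tfrac12\partial_tQ&=\mathcal K(a,a')E+\big(\eta\nu/r^2-\beta^2\mathcal K(a',a')\big)Q .\end{aligned}$$
Here $\mathcal K(a,a')=z_1z_2+4z_1z_3+10z_2z_3\ge0$ and $P=1-E\ge0$. Along the trajectory, this is a linear system for $(E,Q)$ with non-negative off-diagonal coefficients and non-negative forcing. It starts at $(1,0)$, so $E,Q\ge0$ for all time.

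Let $\chi=z_2/z_1$, so that $\chi(0)=1$. When $\chi\le1/2$, we have $z_3\le z_2\le z_1/2$ and $1\ge P\ge z_1/2$. Thus $r^2\le4$ and $Q\le2\chi$, and
$$\partial_t\log\chi=2r^2(E-\beta^2Q)\ge-16\chi .$$
It follows that $1/\chi(t)\le2+16t$ for all $t$. Since $\chi(T)\le\varepsilon/(1-\varepsilon)$, we get $T\ge(\varepsilon^{-1}-3)/16$. ∎

By (3.1), the schedule $\eta=r^2$ gives $\partial_tx=-r^2\nabla\mathcal L(x)$. The plain flow therefore traces the same curve as this schedule. Both proofs apply to it after the factor $r^2$ is dropped from the velocities.

### 3.5 Matching upper bounds

In this section $(A,b)$ is regular, and constants may depend on $A$, $b$ and $L$. Let $S$ be the support of $z^*$.

A solvable linear program has a strictly complementary pair of optimal solutions [11]. Since $z^*$ is unique, there is $\lambda^*$ such that $y^*=\mathbf 1-A^\top\lambda^*$ vanishes on $S$ and is positive elsewhere. Uniqueness also implies that the columns indexed by $S$ are independent. Thus, for $z\ge0$, $Z=\|z_{S^c}\|_1$ and any $y=\mathbf 1-A^\top\lambda$,
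$$\|z-z^*\|_1\le C(Z+\|e\|),\qquad cZ\le\langle y^*,z-z^*\rangle\le\langle y,z-z^*\rangle+\|\lambda-\lambda^*\|\|e\|. \tag{3.12}$$

**Lemma 3.7 (Error along the trajectory).** *Let $L\ge3$. The set $\Omega=\{\lambda\in\operatorname{ran}A:A^\top\lambda<\mathbf 1\}$ is bounded. There is $\gamma_*>0$ such that, along either flow and whenever $\gamma\le\gamma_*$,*
$$\|z-z^*\|_1\le C(\gamma^L+\|e\|).$$

*Proof.* See the Appendix. For $e=0$, this is the order of error known from [15, 22].

*Proof of Theorem 2.3, part 2.* Choose
$$r_0^L=\|z^*\|_1/2,\qquad \eta=\frac{c_1r_0^2}{\log(1/\varepsilon)},\qquad c_1=\frac{(3/2)^{2/L}-1}{2}.$$
Since $y$ is bounded, $\exp(-\Lambda)=\sqrt N\,u_iy_i^{1/k}\le C$. For small $\varepsilon$ this gives $r^2\ge r_0^2/2$. By (3.4) it also gives $W(r)\ge-C$, so (3.3) yields $\tau\|e\|^2\le C$.

At a time with $r\ge r_0$ we have $W(r)\ge0$. As $\|e\|$ is non-increasing, (3.3) then gives $|\langle\lambda,e\rangle|\le\int_0^\tau\|e\|^2\le\|z^*\|_1$. For small $\eta$, the function $r^2\Gamma(r)^k$ decreases on $[r_0,\infty)$. Therefore
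$$\|z\|_1=r^2\gamma^k+\langle\lambda,b-e\rangle\le r_0^L+2\|z^*\|_1=5r_0^L .$$
By Hölder's inequality, $r^2\le5N^{1-2/L}r_0^2$ at all times. Hence
$$1/w(r)\le C\varepsilon^{-3kN^{1-2/L}/c_1},$$
and the clock reaches $\tau=\varepsilon^{-3}$ within the stated time.

From then on $\|e\|\le C\varepsilon^{3/2}$, and
$$r^L\ge\|z\|_1\ge\langle\lambda^*,Az\rangle=\|z^*\|_1-\langle\lambda^*,e\rangle\ge\tfrac32r_0^L .$$
By the choice of $c_1$, we get $\Lambda\ge\log(1/\varepsilon)$, so $\gamma\le C\varepsilon$. Lemma 3.7 now bounds the error by $C\varepsilon^{3/2}\le\varepsilon$. ∎

*Proof of Theorem 2.4, part 2.* We use a classical estimate for convex gradient flows [4]. Let $\partial_\tau\lambda=-\nabla\Phi(\lambda)$ and $\lambda(0)=0$, where $\Phi$ is smooth and convex with minimizer $\bar\lambda$. Differentiation shows that
$$\tau^2\|\nabla\Phi(\lambda)\|^2+2\tau\big(\Phi(\lambda)-\Phi(\bar\lambda)\big)+\|\lambda-\bar\lambda\|^2$$
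is non-increasing. Hence $\|\nabla\Phi(\lambda)\|\le\|\bar\lambda\|/\tau$ and $\|\lambda\|\le2\|\bar\lambda\|$.

Let $L\ge3$. By (3.2), the plain flow is such a gradient flow on $\Omega$, with $\nabla\Phi=-e$ and
$$\Phi(\lambda)=\frac k2\gamma^L\sum_i(\mathbf 1-A^\top\lambda)_i^{-2/k}-\langle b,\lambda\rangle .$$
This function blows up at the boundary of the bounded set $\Omega$, so $\|\bar\lambda\|\le C$ uniformly in $\gamma$. By Lemma 3.7, the error is at most $C(\gamma^L+1/\tau)$. We take $\gamma^L=c\varepsilon$ and $\tau\ge C/\varepsilon$. This corresponds to $t\ge C\varepsilon^{-1-k/L}=C\varepsilon^{-(2-2/L)}$.

For $\eta=r^2$, the path in the clock $\tau$ is the same, and $\partial_t\tau=kr^2\gamma^k$. We always have $r\ge c\gamma$, because $y$ is bounded. We have $r\ge c$ once $\|e\|\le\|b\|/2$, which holds for $\tau\ge C$. The initial stretch therefore takes time $O(\gamma^{-L})=O(1/\varepsilon)$, and the rest is slowed by at most a constant factor.

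Now let $L=2$. Put $\tau=2t$, $\lambda=\int_0^\tau e$ and $H=\log\gamma^{-2}\ge1$. Then $\log z=A^\top\lambda-H\mathbf 1$, and $\lambda$ follows the gradient flow on $\operatorname{ran}A$ of
$$\Phi(\lambda)=\sum_i\exp\big((A^\top\lambda)_i-H\big)-\langle b,\lambda\rangle.$$
The positive kernel vector gives $\max_i(A^\top\lambda)_i\ge c\|\lambda\|$ on $\operatorname{ran}A$. So a minimizer exists, and $\Phi(\bar\lambda)\le\Phi(0)\le N$ forces $\|\bar\lambda\|\le CH$. Thus $\|e\|\le CH/t$ and $\|\lambda\|\le CH$.

Apply (3.12) with $y=-H^{-1}\log z=\mathbf 1-A^\top(\lambda/H)$. For $i\in S$, monotonicity of the logarithm gives $y_i(z_i-z_i^*)\le C|z_i-z_i^*|/H$. For $i\notin S$ we use $z_i\log(1/z_i)\le z_i\log(1/\varepsilon)+\varepsilon$. With $H=C_0\log(1/\varepsilon)$, we obtain
$$cZ\le Z/C_0+N\varepsilon/H+C(Z+\|e\|)/H+C\|e\| .$$
For large $C_0$ and small $\varepsilon$, the error is therefore at most $C(\varepsilon/H+H/t)$. The claim follows. ∎

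## 4 Summary and Discussion

For $L\ge3$, one factor $\exp(-\Lambda)$ controls both the effective initialization of WN and the speed of its clock. Under restricted isometry, almost all of this factor builds up before the data are fitted, so the magnification is paid for in training time. When the norm overshoots its final value, a constant or decaying ratio pays much more. No schedule improves on the worst-case exponent of plain gradient flow.

Our results assume the uniform initial direction. Theorems 2.3 and 2.4 are worst-case statements about flows, and they do not exclude gains on particular instances. We leave the following questions open.

1. What replaces (2.1) for a random initial direction, or for step sizes near the stability threshold?
2. For which instances does some schedule reach error $\varepsilon$ in time $O(\log(1/\varepsilon))$?
3. Can the logarithm in Theorem 2.4 be removed for $L=2$?
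4. Does the exponential delay persist in deep networks that normalize each neuron separately?

## A Appendix

*Proof of Lemma 3.1.* We have $\nabla\mathcal L(x)=-x^{L-1}g$. The chain rule gives
$$\partial_r\widetilde{\mathcal L}=-\nu/r,\qquad\nabla_u\widetilde{\mathcal L}=-\|u\|^{-2}\,u\,(r^2x^kg-\nu\mathbf 1). \tag{A.1}$$
The second vector is orthogonal to $u$, so $\|u\|=1$ and (3.1) follows. Since $\nu\le\|b\|^2/4$, the radius is bounded on bounded time intervals, and the flow is global. On such intervals $\nu/r^2$ is also bounded, because $L\ge2$. Thus $\log r$ and $\log u$ have locally bounded derivatives, which gives positivity. Finally,
$$\partial_t\widetilde{\mathcal L}=-\eta(\partial_r\widetilde{\mathcal L})^2-\|\nabla_u\widetilde{\mathcal L}\|^2\le0.\qquad∎$$

*Proof of Lemma 3.3.* We use the standard block decomposition [9, Chapter 6]. If $v$ and $v'$ are $s$-sparse, the left side is at most $\delta\|v\|\|v'\|$. For general $v$, sort the entries by decreasing magnitude and cut them into blocks of length $s$. The $\ell_2$-norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$-norm of the preceding block. The block norms therefore sum to at most $\|v\|_\sharp$, and the claim follows by bilinearity. ∎

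*Proof of Lemma 3.5.* Let $D=N+1/\eta$. We write $\mathrm{poly}$ for any quantity whose entries are bounded in absolute value by $D^{C'}$ for large $s$, where $C'$ depends only on $L$. The exponent $C$ in the step size is chosen last, so that every term $h\cdot\mathrm{poly}$ below is at most $1/D$ in absolute value. In this proof, subscripts denote iterations.

Suppose that $r_0/2\le r_j\le N$, $\|u_j\|\le2$ and $\tau_j\le\bar\tau$ for all $j\le m$. We derive bounds that do not depend on $m$, and then close the induction.

On the set $\{r_0/4\le r\le2N,\ 1/2\le\|u\|\le3\}$, the function $\widetilde{\mathcal L}$ and its first two derivatives are $\mathrm{poly}$. By Taylor's formula, each step decreases the loss by at least
$$\frac h2\big(\eta\nu_j^2/r_j^2+\|\nabla_u\widetilde{\mathcal L}\|^2\big).$$
This gives (a), and it shows that $\sum_jh\nu_j^2$ and $\sum_jh\|\nabla_u\widetilde{\mathcal L}\|^2$ are $\mathrm{poly}$. We also have $\|u_{j+1}\|^2=\|u_j\|^2+h^2\|\nabla_u\widetilde{\mathcal L}\|^2$. Hence $c_j=\|u_j\|^{-2}$ is non-increasing and equals $1+h\cdot\mathrm{poly}$.

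By (A.1), with $a_j=r_j^2x_j^kg_j$,
$$r_{j+1}=r_j+h\eta\nu_j/r_j,\qquad u_{j+1}=u_j\big(1+hc_j(a_j-\nu_j)\big).$$
In particular, $u_j>0$. Squaring the first recursion and summing gives
$$\sum_{i<j}h\nu_i=\frac{r_j^2-r_0^2}{2\eta}+h\cdot\mathrm{poly}.$$
These partial sums are $\mathrm{poly}$, and the sequence $c_j$ is monotone. Summation by parts therefore gives the same formula for $\sum_{i<j}hc_i\nu_i$.

Put $\theta_j=N^{-1/2}\prod_{i<j}(1-hc_i\nu_i)$. Taking logarithms, we obtain
$$r_j\theta_j/\|u_j\|=\Gamma(r_j)(1+h\cdot\mathrm{poly}).$$
Thus $\tilde y_j=(\theta_j/u_j)^k$ equals $y_j(1+h\cdot\mathrm{poly})$, and
$$\tilde y_{j+1}=\tilde y_j\Big(1+\frac{hc_ja_j}{1-hc_j\nu_j}\Big)^{-k}=\tilde y_j-hw(r_j)\,g_j\,(1+h\cdot\mathrm{poly}).$$
Since $\sum_{i<j}hw(r_i)=\tau_j\le\bar\tau$, summing gives
$$\tilde y_j=\mathbf 1-A^\top\lambda(\tau_j)+h\cdot\mathrm{poly}.$$
It follows that $y_j$, $\Gamma(r_j)$ and $w(r_j)$ are $\mathrm{poly}$. So $\tau_{j+1}-\tau_j=h\cdot\mathrm{poly}$, and (b) holds.

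The logarithmic derivative of $w(\varrho)\varrho$ is $\mathrm{poly}$ on $[r_0/4,2N]$. Hence
$$W(r_{j+1})-W(r_j)=\nu_j(\tau_{j+1}-\tau_j)(1+h\cdot\mathrm{poly}),$$
and summing gives (c).

The first part of Lemma 3.4, with $\hat\tau=\tau_m$, now yields $r_0^2/2\le r_m^2\le O(s)$. We have $r_{m+1}-r_m=h\cdot\mathrm{poly}$ and $r_0\ge D^{-1/2}$. Hence the bounds on $r$ and $\|u\|$ persist at step $m+1$, and the induction continues as long as $\tau_j\le\bar\tau$. Since $w$ has a positive minimum on $[r_0/2,N]$, the sequence $\tau_j$ eventually exceeds $\bar\tau$. ∎

*Proof of Lemma 3.7.* For $\lambda\in\Omega$, the vector $y=\mathbf 1-A^\top\lambda$ is positive and satisfies $\langle v,y\rangle=\langle v,\mathbf 1\rangle$. So $y$ is bounded. Since $A^\top$ is injective on $\operatorname{ran}A$, the set $\Omega$ is bounded.

Along either flow we have $\lambda\in\Omega$, and $y_i=\gamma^kz_i^{-k/L}$ is a decreasing function of $z_i$. For $i\in S$ this gives $y_i(z_i-z_i^*)\le C\gamma^k|z_i-z_i^*|$. For $i\notin S$ we have $y_iz_i=\gamma^kz_i^{2/L}$. By (3.12),
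$$cZ\le C\gamma^kZ^{2/L}+C\gamma^k(Z+\|e\|)+C\|e\| .$$
Young's inequality bounds the first term on the right by $cZ/2+C\gamma^L$. For small $\gamma$ we obtain $Z\le C(\gamma^L+\|e\|)$, and the first inequality in (3.12) completes the proof. ∎

## References

[1] S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson, D. Soudry. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML, 2021.

[2] R. Berthier. Incremental learning in diagonal linear networks. arXiv:2208.14673.

[3] R. Berthier, L. Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198.

[4] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[5] M. Burger, M. Möller, M. Benning, S. Osher. An adaptive inverse scale space method for compressed sensing. *Math. Comp.* 82, 2013.

[6] H.-H. Chou, J. Maly, H. Rauhut. More is less: inducing sparsity via overparameterization. *Inf. Inference* 12, 2023.

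[7] H.-H. Chou, J. Maly, H. Rauhut. Compressive sensing – introduction and relations to deep learning. arXiv:2608.24211.

[8] H.-H. Chou, H. Rauhut, R. Ward. Robust implicit regularization via weight normalization. arXiv:2305.05448.

[9] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[10] D. Gissin, S. Shalev-Shwartz, A. Daniely. The implicit bias of depth: how incremental learning drives generalization. arXiv:1909.12051.

[11] A. J. Goldman, A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[12] J. Kohler, H. Daneshmand, A. Lucchi, M. Zhou, K. Neymeyr, T. Hofmann. Exponential convergence rates for batch normalization: the power of length-direction decoupling in non-convex optimization. arXiv:1805.10694.

[13] H. Labarrière, C. Molinari, L. Rosasco, C. Vega, S. Villa. Optimization insights into deep diagonal linear networks. arXiv:2412.16765.

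[14] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

[15] H. Matt, D. Stöger. Linear regression with overparameterized linear neural networks: tight upper and lower bounds for implicit $\ell^1$-regularization. arXiv:2506.01143.

[16] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. arXiv:2304.00488.

[17] T. Salimans, D. P. Kingma. Weight normalization: a simple reparameterization to accelerate training of deep neural networks. NeurIPS, 2016.

[18] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.

[19] C. Vega, C. Molinari, L. Rosasco, S. Villa. Optimization by reparametrization: time-warped mirror flows with singular geometry. arXiv:2610.07040.

[20] Y. Wei, L. Zhang, B. Li, N. He. On the benefits of weight normalization for overparameterized matrix sensing. arXiv:2510.01175.

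[21] J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.

[22] J. S. Wind, V. Antun, A. C. Hansen. Implicit regularization in AI meets generalized hardness of approximation in optimization – sharp results for diagonal linear networks. arXiv:2307.07410.

[23] B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, N. Srebro. Kernel and rich regimes in overparametrized models. COLT, 2020.

[24] X. Wu, E. Dobriban, T. Ren, S. Wu, Z. Li, S. Gunasekar, R. Ward, Q. Liu. Implicit regularization and convergence for weight normalization. NeurIPS, 2020.
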